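# Sharp iteration bounds for a trust region interior point algorithm for bound-constrained nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many iterations the Gauss–Newton trust region interior point algorithm of Jia and Zhu needs to reduce the scaled gradient below $\epsilon$. We assume $n\ge2$ variables, bounded iterates, radii bounded by a constant less than one, and a system of class $C^{r-1,1}$. If the radius is reduced after backtracking and nonmonotone increases are capped, $O(\epsilon^{-p})$ iterations suffice, where $p=\min\{2,\,1+(n-1)/(r-1)\}$ and the constant depends on $n$. This improves the classical exponent 2 whenever $r>n$, without convexity, analyticity or an error bound. For the unmodified monotone algorithm and $r\ge3$, the exponent is $\min\{4,\,3+(n-2)/(r-1)\}$, up to logarithmic factors. Neither exponent can be lowered for the full class of problems, parameters and runs covered. An example shows that without the cap the scaled gradients of the nonmonotone algorithm need not tend to zero.

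**Key words:** trust region method; interior points; nonlinear equations; worst-case complexity; quantitative Sard theorem

## 1 Introduction

This paper concerns the system
$$F(x)=0,\qquad x\in\Omega=\{x\in\mathbf R^n\mid l\le x\le u\},\tag{1.1}$$
where $F$ maps a neighbourhood of $\Omega$ into $\mathbf R^m$, $l<u$, and bounds may be infinite. Put $f=\frac12\|F\|^2$ and $g=\nabla f$. For $m=n$, Jia and Zhu [1] combined an interior trust region, as in [2], with the nonmonotone line search of [3]. Their main theorem asserts that the scaled gradients $D_kg_k$ tend to zero when the level set is compact, $g$ is Lipschitz and the stationary points are isolated. It gives no global rate.

The standard bound for methods of this kind is $O(\epsilon^{-2})$ iterations; see [4] for trust region, [5] for Levenberg–Marquardt and [6] for interior point methods. The exponent is sharp for steepest descent [7], and the refinement in [8] gives $o(\epsilon^{-2})$. For functions definable in an o-minimal structure, Josz [9] obtains $o(\epsilon^{-1})$ for the gradient method with small constant steps and bounded trajectories.

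We show that smoothness and bounded iterates already lower the exponent, and we determine by how much. Let $F\in C^{r-1,1}$ with integers $n,r\ge2$, and put
$$p(n,r)=\min\Big\{2,\ 1+\frac{n-1}{r-1}\Big\}.$$

- With two small safeguards, the algorithm needs $O(\epsilon^{-p(n,r)})$ iterations. For $F\in C^\infty$ this is $O(\epsilon^{-1-\delta})$ for every $\delta>0$.
- The unmodified monotone algorithm has exponent $2+p(n-1,r)$, up to logarithms. The exception is $n=r=2$, where we only place the exponent between 3 and 4.
- Examples with infinite bounds attain both exponents. The square examples select among the solutions of singular subproblems, and those for the unmodified algorithm also restrict the parameters and the radius choice (Theorem 4.3).

Stationary points need not be isolated. As in [1], the test $\|D_kg_k\|\le\epsilon$ does not check the signs of the multipliers. Corollary 3.7 gives the same bound for the full first order residual of the projected gradient method.

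These results concern the algorithms stated, not all algorithms. Exponents below 2 are also obtained with derivatives up to order $r-1$ [10] or with grid search [11]. Our constants depend on $n$; dimension-free bounds for deterministic first order methods cannot have exponent below $8/5$ [12]. The upper bounds build on Yomdin's estimate of near-critical values [13, 14], which we extend to the scaled gradient and weight by curvature. The lower bounds adapt the idea of Whitney's example [15].

Section 2 states the algorithm. Section 3 proves convergence and the upper bounds, and Section 4 proves the lower bounds. Section 5 shows that Theorem 4.1 of [1] needs a correction in the nonmonotone case.

## 2 Algorithm

Let $D(x)=\operatorname{diag}(D_1,\dots,D_n)$, where $D_i=\min\{x_i-l_i,\,u_i-x_i\}$ if this number is finite and $D_i=1$ otherwise. Write $\chi(x)=\|D(x)g(x)\|$. A subscript $k$ denotes evaluation at $x_k$.

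Fix $x_0\in\operatorname{int}\Omega$, an integer $M\ge0$, and parameters
$$\beta,\omega\in(0,1),\quad \kappa\ge0,\quad 0<\eta_1<\eta_2<1,\quad 0<\gamma_1<\gamma_2<1<\gamma_3,\quad 0<\Delta_0\le\Delta_{\max}<1 .$$

**Main steps:**

(1) If $\chi_k=0$, stop.

(2) Find a solution $d_k$ of
$$(S_k)\qquad \min\ \psi_k(d)=\tfrac12\|F_k+F_k'd\|^2\quad\text{s.t.}\quad\|D_k^{-1}d\|\le\Delta_k .$$
Put $\pi_k=-g_k^Td_k$ and $R_k=\max_{0\le j\le\min\{k,M\}}f_{k-j}$.

(3) Let $\alpha_k$ be the first $\alpha$ among $1,\omega,\omega^2,\dots$ with
$$f(x_k+\alpha d_k)\le\min\{R_k-\alpha\beta\pi_k,\ f_k+\kappa\alpha\beta\pi_k\}.\tag{2.1}$$
Set $x_{k+1}=x_k+\alpha_kd_k$.

(4) With $\rho_k=(f_k-f_{k+1})/(\psi_k(0)-\psi_k(\alpha_kd_k))$, choose
$$\Delta_{k+1}\in\begin{cases}[\gamma_1\Delta_k,\gamma_2\Delta_k],&\rho_k\le\eta_1,\\ [\gamma_2\Delta_k,\Delta_k],&\eta_1<\rho_k<\eta_2,\\ [\Delta_k,\min\{\gamma_3\Delta_k,\Delta_{\max}\}],&\rho_k\ge\eta_2.\end{cases}$$
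Increase $k$ and return to step (1).

We call this **Algorithm O**. In **Algorithm S**, the first interval in step (4) is used whenever $\alpha_k<1$, whatever the value of $\rho_k$. Reducing the radius after backtracking is an idea from Nocedal and Yuan [16]. For either algorithm, $T(\epsilon)$ denotes the first $k$ with $\chi_k\le\epsilon$.

**Remark** All trial points are interior because $\Delta_{\max}<1$. The second term in (2.1), which we call the cap, is absent from [1]. It is redundant when $M=0$, so Algorithm O includes the monotone algorithm of [1].

## 3 Convergence Analysis

**Assumption 1** The integers $n$ and $r$ are at least 2. A compact box $K\subset\Omega$ with nonempty interior contains all $x_k$ and $x_k+d_k$. On $K$, the derivatives of $F$ of orders $0,\dots,r-1$ are bounded by $\Lambda$ and Lipschitz with constant $\Lambda$.

Such a box exists whenever $\{x_k\}$ is bounded. The letters $c,C$ denote positive constants depending only on $n,m,r,\Lambda,K,\Omega$ and the parameters. We write
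$$\delta_k=\alpha_k\beta\pi_k,\qquad \mathcal L(s)=\log(2+1/s),\qquad w(x)=\|D(x)\nabla^2f(x)D(x)\|\quad(r\ge3).$$
Let $n_b$ be the number of variables with a finite bound.

**Lemma 3.1** Under Assumption 1, both algorithms are well defined and have the following properties.

(a) $\pi_k\ge c\chi_k\min\{\Delta_k,\chi_k\}$. In particular, $\pi_k\ge c\chi_k^2\Delta_k$.

(b) If $0<\epsilon\le1$ and $k\le T(\epsilon)$, then $\Delta_k\ge c\epsilon$.

(c) If $\alpha_k<1$, then $\delta_k\ge c\chi_k^4$. If also $r\ge3$, then $\delta_k\ge c\chi_k^4/(w_k+\chi_k)$.

**Proof** Convexity of $\psi_k$ and minimization along $-D_k^2g_k$ give
$$\pi_k\ge\psi_k(0)-\psi_k(d_k)\ge\tfrac12\chi_k\min\{\Delta_k,\ \chi_k/\|F_k'D_k\|^2\}.$$
Since $\Delta_k<1$ and $\chi_k\le C$, (a) follows.

For $0<\alpha\le1$, the value $f(x_k+\alpha d_k)$ differs from both $f_k-\alpha\pi_k$ and $\psi_k(\alpha d_k)$ by at most $C\alpha^2\Delta_k^2$. Also, (2.1) holds whenever $f(x_k+\alpha d_k)\le f_k-\alpha\beta\pi_k$. Thus backtracking terminates, and there is $c_0>0$ such that $\Delta_k\le c_0\chi_k$ implies $\alpha_k=1$ and $\rho_k\ge\eta_2$. Hence $\Delta_{k+1}\ge\min\{\Delta_k,\gamma_1c_0\chi_k\}$, which proves (b).

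Suppose $\alpha_k<1$ and put $t=\alpha_k\Delta_k/\omega$. Rejection of $\alpha_k/\omega$ gives $Ct\ge(1-\beta)\pi_k/\Delta_k\ge c\chi_k^2$. For $r\ge3$, the second order Taylor formula gives $w_kt+t^2\ge c\chi_k^2$, so $t\ge c\chi_k^2/(w_k+\chi_k)$. Now (c) follows from $\delta_k=\beta\omega t\,\pi_k/\Delta_k$. □

The next lemma limits the number of productive iterations whose function values lie in one interval.

**Lemma 3.2** Under Assumption 1, $\sum_k\delta_k<\infty$. For every compact interval $I$ and every $\delta>0$,
$$\#\{k\mid f_k\in I,\ \delta_k\ge\delta\}\le C\big(|I|/\delta+\mathcal L(\delta)\big).\tag{3.1}$$

**Proof** By (2.1), $R_k$ is nonincreasing. Fix $k$ and put $v_j=R_k-f_j$ for $j\ge k$. Then
$$v_{j+1}\ge\max\{\delta_j,\ v_j-\kappa\delta_j\}\ge v_j/(1+\kappa).$$
With $\theta=(1+\kappa)^{-M-1}$, it follows that
$$R_{k+M+1}\le R_k-\theta\max\{R_k-f_k,\ \delta_k\}.\tag{3.2}$$
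Since $R_k\ge0$, the series converges.

List the indices in (3.1) in increasing order and keep every $(M+1)$th one, obtaining $k_1<k_2<\cdots$. The numbers $a_i=R_{k_i}-\max I$ lie in $[-|I|,f_0]$, and (3.2) gives $a_{i+1}\le a_i-\theta\max\{a_i,\delta\}$. At most $C\mathcal L(\delta)$ of them exceed $\delta$. At most $1+(|I|+\delta)/(\theta\delta)$ do not. □

We use the following theorem of Yomdin [13]; see also [14, Chapter 1].

*If $P$ is a polynomial of degree at most $d$ and $\gamma>0$, then the values of $P$ on $\{y\in[0,1]^n\mid\|\nabla P(y)\|\le\gamma\}$ can be covered by $C(n,d)$ intervals of length $\gamma$.*

The passage to smooth functions in the next lemma is also his.

**Lemma 3.3** Let Assumption 1 hold and fix $A>0$. Let $Q\subset K$ be a box with side lengths $\ell_i\le Ah$. The values of $f$ at the points of $Q$ satisfying $\ell_i|\partial_if|\le Ah^r$ for all $i$ can be covered by $C_A$ intervals of length $h^r$.

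**Proof** Parametrize $Q$ by $x=\bar x+\operatorname{diag}(\ell_i)y$ with $y\in[0,1]^n$. As a function of $y$, $f$ differs from its Taylor polynomial of degree $r-1$ by at most $C_Ah^r$, both in value and in gradient. Apply Yomdin's theorem to this polynomial, then enlarge and subdivide the intervals. □

Put $Z(s)=\{x\in K\mid\chi(x)\le s\}$. Below, $s$ ranges over a fixed bounded interval $(0,s_1]$, on which the constants may depend.

We first cover $K$ by at most $C\mathcal L(s)^{n_b}$ boxes contained in $K$, called *adapted boxes*, whose side lengths satisfy
$$c(D_i+s)\le\ell_i\le C(D_i+s)\quad\text{throughout the box}.\tag{3.3}$$
To do this, traverse each side of $K$ with intervals of length $c(D_i+s)$, evaluated at their left ends, and shift the last one back into $K$. Since $D_i$ is 1-Lipschitz, (3.3) holds for small $c$. The number of intervals is at most $C(1+\int dx_i/(D_i+s))$, which gives the count. In an adapted box,
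$$\ell_i|\partial_if|\le Cs\quad\text{on }Z(s).\tag{3.4}$$

**Lemma 3.4** Let Assumption 1 hold and put $\xi=(n-1)/(r-1)$. Then $f(Z(s))$ can be covered by at most $Cs^{-n/(r-1)}$ intervals of total length at most $Cs^{1-\xi}$.

**Proof** We may assume $s$ is small, since otherwise one interval suffices. Put $H=s^{1/r}$ and $t_j=2^jH$, and let $J\ge1$ satisfy $\frac12<t_J\le1$. Divide $Z(s)$ according to the value of $\min_iD_i$. Let $Z_0$ correspond to $[0,t_1)$, $Z_j$ to $[t_j,t_{j+1})$ for $0<j<J$, and $Z_J$ to $[t_J,\infty)$.

For $j\ge1$, put $h_j=(s/t_j)^{1/(r-1)}$. Then $s^{1/(r-1)}\le h_j\le t_j$, and $|\partial_if|\le h_j^{r-1}$ on $Z_j$. The set $Z_j$ lies in at most $2n$ slabs of thickness $Ct_j$. It is therefore covered by $Ct_jh_j^{-n}$ boxes in $K$ with sides at most $h_j$. Lemma 3.3 supplies at most $C\sum_jt_jh_j^{-n}\le Cs^{-n/(r-1)}$ intervals. Their total length is at most
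$$C\sum_jt_jh_j^{r-n}=Cs^{1-\xi}\sum_jt_j^{\xi}\le Cs^{1-\xi}.$$

The set $Z_0$ is covered by $CH^{1-n}$ boxes with sides at most $H$. Intersect these with the adapted boxes. By (3.4), Lemma 3.3 applies to each intersection with $h=H$. This gives at most $Cs^{-(n-1)/r}\mathcal L(s)^n\le Cs^{-\xi}$ further intervals, each of length $s$. □

By Lemma 3.1(c), the weakest backtracking steps require large curvature. The next lemma shows that large curvature is rare among near-critical points.

**Lemma 3.5** Let Assumption 1 hold with $r\ge3$. There are at most $Cs^{-n/(r-1)}\mathcal L(s)^{n_b}$ pairs $(I,w_I)$, each consisting of an interval and a number $0<w_I\le C$, such that
$$\sum w_I|I|\le Cs^{1-(n-2)/(r-1)}\mathcal L(s)^{n_b},$$
and every $x\in Z(s)$ satisfies $f(x)\in I$ and $w(x)+s\le w_I$ for some pair.

**Proof** Again assume $s$ is small. Rescale an adapted box to $[0,1]^n$, and let $\varphi$ denote $f$ in the new variables. Its $C^{r-1,1}$ norm is at most $C$, and $w\le C\|\nabla^2\varphi\|$ by (3.3). Divide the unit cube into cubes of side $h=1/\lceil s^{-1/(r-1)}\rceil$.

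In each cube $Q$ that meets the image of $Z(s)$, choose a point $y_Q$ of that image. By (3.4), $\|\nabla\varphi(y_Q)\|\le Cs\le Ch^2$. Put $\mu_Q=\max_{a,b}|\partial_a\partial_b\varphi(y_Q)|$. We claim that
$$\sum_Q(\mu_Q+h)\le Ch^{1-n}.\tag{3.5}$$
There are at most $h^{-n}$ cubes, so it suffices to treat those with $\mu_Q\ge C_1h$ for a large constant $C_1$.

Fix $a,b$ and one column of cubes parallel to the $b$th axis. Consider the cubes in this column for which the maximum defining $\mu_Q$ is attained at $(a,b)$. Let $v(t)$ be the restriction of $\partial_a\varphi$ to the central line of the column, and let $t_Q$ be the $b$th coordinate of $y_Q$. Since $\nabla^2\varphi$ is Lipschitz,
$$|v(t_Q)|\le Ch\mu_Q,\qquad |v'(t)|\ge\mu_Q/4\quad\text{for }|t-t_Q|\le c\mu_Q .$$
If $\mu_{Q'}\le\mu_Q$ and $|t_Q-t_{Q'}|\le c\mu_Q$, the mean value theorem gives $|t_Q-t_{Q'}|\le C_2h$.

Split the cubes into a bounded number of classes, in each of which the $t_Q$ are more than $C_2h$ apart. Within a class we then have $|t_Q-t_{Q'}|>c\max\{\mu_Q,\mu_{Q'}\}$, so $\sum\mu_Q\le C$. Summing over the classes, the $h^{1-n}$ columns and the pairs $(a,b)$ proves (3.5).

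For each $Q$, Lemma 3.3 gives at most $C$ intervals of length $h^r$. Assign them the weight $w_I=C(\mu_Q+h)$. By (3.5), one adapted box contributes at most $Ch^{r+1-n}\le Cs^{1-(n-2)/(r-1)}$ to $\sum w_I|I|$. Summing over the adapted boxes finishes the proof. □

We can now prove the main result.

**Theorem 3.6** Let Assumption 1 hold and let $0<\epsilon\le1$.

(i) Every infinite run of Algorithm O or S satisfies $\lim_{k\to\infty}\|D_kg_k\|=0$.

(ii) Algorithm S satisfies
$$T(\epsilon)\le C\epsilon^{-p(n,r)}.$$

(iii) Algorithm O satisfies $T(\epsilon)\le C\epsilon^{-4}$. If $r\ge3$, it also satisfies
$$T(\epsilon)\le C\epsilon^{-3-(n-2)/(r-1)}\mathcal L(\epsilon)^{n_b}.$$

**Proof** (i) Lemma 3.1(a),(c) gives $\delta_k\ge c\epsilon^4\Delta_k$ whenever $\chi_k>\epsilon$. By Lemma 3.2,
$$\sum_{k:\ \chi_k>\epsilon}\Delta_k<\infty.\tag{3.6}$$
Together with Lemma 3.1(b), this shows that $T(\epsilon)$ is finite for every $\epsilon$. As all $\chi_k$ are positive, $\liminf\chi_k=0$.

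Suppose $\chi_k\ge2\epsilon$, and let $k'>k$ be the first later index with $\chi_{k'}\le\epsilon$. Since $\chi$ is Lipschitz on $K$, we have $\epsilon\le C\sum_{k\le j<k'}\Delta_j$. By (3.6) this is impossible for large $k$.

(ii) Let $U$ and $B$ count the iterations $k<T(\epsilon)$ with $\alpha_k=1$ and $\alpha_k<1$, respectively. Each iteration of the first kind has $\delta_k\ge c\chi_k\epsilon$. Applying (3.1) to $I=[0,f_0]$ gives $U\le C\epsilon^{-2}$ for both algorithms.

If $r>n$, group these iterations by $s/2<\chi_k\le s$, where $s=2\epsilon,4\epsilon,\dots$ and $s\le C$. Apply (3.1) with $\delta=cs\epsilon$ to the intervals of Lemma 3.4. This gives
$$U\le C\sum_s\Big(\frac{s^{1-\xi}}{s\epsilon}+s^{-n/(r-1)}\mathcal L(\epsilon)\Big)\le C\epsilon^{-1-\xi},$$
because $\xi>0$ and $n/(r-1)<1+\xi$. Thus $U\le C\epsilon^{-p(n,r)}$ in all cases.

For Algorithm S,
$$c\epsilon\le\Delta_{T(\epsilon)}\le\Delta_0\gamma_3^U\gamma_2^B .$$
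Hence $B\le C(U+\mathcal L(\epsilon))$, which proves (ii).

(iii) It remains to bound $B$ for Algorithm O. Lemma 3.1(c) and (3.1) give $B\le C\epsilon^{-4}$.

For $r\ge3$, use the same groups and assign each $x_k$ to a pair from Lemma 3.5. Then $\delta_k\ge cs^4/w_I$, so (3.1) gives
$$B\le C\sum_s\Big(s^{-3-(n-2)/(r-1)}+s^{-n/(r-1)}\mathcal L(s)\Big)\mathcal L(s)^{n_b}.$$
The first term dominates because $2/(r-1)<3$. Summing the geometric series proves (iii). □

The proof uses only the trust region constraint and the model decrease displayed in the proof of Lemma 3.1. The theorem therefore also holds for inexact steps that achieve a fixed fraction of this decrease. Lemma 3.4 applies to other methods as well.

**Corollary 3.7** Let $F$ and $K$ be as in Assumption 1. Suppose that a sequence $\{x_k\}\subset K$ and numbers $\vartheta_k\ge0$ satisfy
$$f_k-f_{k+1}\ge a\vartheta_k^2,\qquad \chi_k\le A\vartheta_k$$
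for some $a,A>0$. Then $\#\{k\mid\vartheta_k>\epsilon\}\le C_{a,A}\,\epsilon^{-p(n,r)}$ for $0<\epsilon\le1$.

**Proof** Summation gives the exponent 2 and shows that $\vartheta_k$ is bounded. The values $f_k$ with $s/2<\vartheta_k\le s$ lie in $f(Z(As))$ and are at least $as^2/4$ apart. By Lemma 3.4 there are at most $C(s^{-1-\xi}+s^{-n/(r-1)})\le Cs^{-1-\xi}$ of them. Sum over $s=2\epsilon,4\epsilon,\dots$ □

For example, the corollary covers the projected gradient method with a sufficiently small constant step and bounded iterates. Take $\vartheta_k=\|x_k-P_\Omega(x_k-g_k)\|$, where $P_\Omega$ is the projection onto $\Omega$. Then $D_i|g_i|\le C\min\{D_i,|g_i|\}\le C\vartheta_k$ at $x_k$.

## 4 Sharpness of the Bounds

The examples make the iterates follow a long path with slope of order $\epsilon$. Smoothness requires points that are far apart along the path to be well separated in space. In this section, constants are independent of $N$ and $\epsilon$.

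**Lemma 4.1** Let $\nu\ge1$ and $r\ge2$. For every large $N$ there are points $z_0,\dots,z_L\in\mathbf Z^\nu$ with $\|z_i\|\le N$, $\|z_{i+1}-z_i\|=1$ and
$$|i-j|\le C\|z_i-z_j\|^r\quad\text{for all }i,j.\tag{4.1}$$
Moreover, $L\ge cN^{\min\{\nu,r\}}$ if $r\ne\nu$, and $L\ge c(N/\log N)^\nu$ if $r=\nu$.

**Proof** For $\nu=1$ take a straight path. For $\nu\ge2$ we construct lattice boxes $B_j$ and doubly infinite lattice paths $\Gamma_j$. Each $\Gamma_j$ consists of a core in $B_j$ and two rays parallel to $e_1$, which leave the left and right faces of $B_j$. Start with $B_0=[0,1]^\nu$ and the first coordinate axis.

Given $\Gamma_j$, put $G=\lceil3^{j/r}\rceil$ and choose $i\equiv j+1\pmod\nu$. Place three copies of $(B_j,\Gamma_j)$ in a row in direction $e_i$. Leave gaps $G$ between the boxes, and make each copy the mirror image of the preceding one.

- If $i=1$, join consecutive cores along their collinear rays.
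- If $i\ne1$, cut the right rays of copies 1 and 2 at distance $G$ from the boxes. Join the cut ends by a segment parallel to $e_i$, called a bridge. Join the left rays of copies 2 and 3 in the same way.

This defines $\Gamma_{j+1}$. Let $B_{j+1}$ be the smallest box containing the three boxes and the bridges.

Each stage triples one side and adds at most $2G$ to each side. Hence the largest side $N_j$ and the core length $L_j$ satisfy
$$N_j\le C\sum_{t=0}^j3^{(j-t)/\nu}3^{t/r},\qquad 3L_j\le L_{j+1}\le3L_j+CN_{j+1}.$$
Thus $N_j\le C3^{j/\min\{\nu,r\}}$, with an extra factor $j+1$ if $r=\nu$. Since $\min\{\nu,r\}\ge2$, we get $3^j\le L_j\le C3^j$.

We prove (4.1) for the whole of $\Gamma_j$ by induction, with one constant. Let $z,z'$ be vertices of $\Gamma_{j+1}$. If $\|z-z'\|\ge G$, their distance along the path is at most $L_{j+1}+\|z-z'\|\le C\|z-z'\|^r$, with $C$ independent of $j$.

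If $\|z-z'\|<G$, there are two possibilities. They may lie on a subarc of one copy of $\Gamma_j$, where the induction hypothesis applies. Otherwise one lies on a bridge and the other on that bridge or an adjoining straight piece. Their distance along the path is then at most $\sqrt2\|z-z'\|$.

Finally, take the core of $\Gamma_j$ for the largest $j$ with $\sqrt\nu N_j\le N$, and translate it so that $z_0=0$. □

**Lemma 4.2** Fix $\varrho>0$, and put $h=\Delta_0/(8N)$ with $N$ large. Let $E\subset\mathbf R^\nu$ be compact. Suppose $\phi$ is smooth on the open $\varrho$-neighbourhood of $E$, with derivatives of orders $1,\dots,r$ bounded by $C$. Suppose also that
$$|\phi(y)|\le CN^r,\qquad|\phi(y)-\phi(y')|\le C(1+\|y-y'\|^r)\qquad(y,y'\in E).$$
Then there is $\Phi\in C^{r-1,1}(\mathbf R^\nu)$, with norm bounded independently of $N$, whose value and gradient agree with those of $h^r\phi(x/h)$ on $hE$.

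**Proof** Let $P_y$ be the Taylor polynomial of $\phi$ at $y$ of degree $r-1$. For $y,y'\in E$ and multi-indices $|a|\le r-1$,
$$|\partial^a\phi(y')-\partial^aP_y(y')|\le C\|y-y'\|^{r-|a|}.$$
For $\|y-y'\|<\varrho$ this is Taylor's theorem. Otherwise it follows term by term from the hypotheses.

These inequalities are invariant under the stated scaling, and the scaled derivatives of orders $0,\dots,r-1$ are bounded. Whitney's extension theorem [17, Chapter VI, Theorem 4] states that such data on a closed set extend to a $C^{r-1,1}$ function, with norm controlled independently of the set. □

Put $W_\nu(\epsilon)=\epsilon^{-p(\nu,r)}$ if $r\ne\nu$, and $W_\nu(\epsilon)=\epsilon^{-2}\mathcal L(\epsilon)^{-\nu}$ if $r=\nu$.

**Theorem 4.3** Fix $n,r\ge2$ and the parameters, and let $\Omega=\mathbf R^n$ and $K=[-4,4]^n$. There are $\Lambda,c>0$ such that, for every small $\epsilon$, each statement below holds for some $F$ and $x_0$ satisfying Assumption 1.

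(i) $m=n+1$, and every run of either algorithm has $T(\epsilon)\ge cW_n(\epsilon)$.

(ii) $m=n$, and either algorithm has $T(\epsilon)\ge cW_n(\epsilon)$ for a suitable choice among the solutions of $(S_k)$.

(iii) Suppose $M=0$, $\beta>\eta_1$, and the radius is not reduced when $\rho_k>\eta_1$. Then, with $m=n$, Algorithm O has $T(\epsilon)\ge c\epsilon^{-2}W_{n-1}(\epsilon)$ for a suitable choice among the solutions of $(S_k)$.

**Proof** *The objective.* We construct pairs $(E,\phi)$ as in Lemma 4.2, with $E$ in the ball of radius $2N$ about the origin. Then $hE$ lies in the ball of radius $\Delta_0/4$. Fix a smooth $\Psi\ge0$ that vanishes on $[-2,2]^\nu$ and is at least 1 outside $[-3,3]^\nu$. Put
$$\varphi=1+\theta\Phi+\Psi,$$
where $\theta>0$ is a small constant with $|\theta\Phi|\le\frac14$. Determine $N$ by $\theta h^{r-1}=4\epsilon$. Then
$$\nabla\varphi(x)=4\epsilon\nabla\phi(x/h)\ \text{ on }hE,\qquad LN^{r-2}\ge cW_\nu(\epsilon).\tag{4.2}$$
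In the variable $y=x/h$, a step $-\tau\nabla\varphi$ becomes $-\tilde\tau\nabla\phi$, where $\tilde\tau=\tau\theta h^{r-2}\le\tau\theta$.

*The tube.* Round every corner of the path of Lemma 4.1 by a copy of one fixed smooth arc, within distance $\frac14$ of the corner. There are finitely many local shapes, and nonadjacent edges are at least 1 apart. The resulting curve therefore has, away from its ends, a tubular neighbourhood of fixed width.

On this neighbourhood, let $a(y)$ be the arclength parameter of the nearest point of the curve, and let $V(y)$ be half the squared distance to it. Their derivatives of orders $1,\dots,r$ are bounded, and
$$\nabla a^T\nabla V=0,\qquad\|\nabla V\|^2=2V,\qquad\|\nabla a\|\ge\tfrac12 .$$
For small fixed $\varrho$, let $E$ consist of the points with $V\le\varrho^2/2$ whose parameter is at least 1 from both ends. By (4.1), $\phi=V-a$ satisfies Lemma 4.2. Also $\|\nabla\varphi\|\ge2\epsilon$ on $hE$.

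For $y\in E$, $0\le\tau\le2$ and small $\theta$,
$$V(y-\tilde\tau\nabla\phi)\le(1-2\tilde\tau)V(y)+C\tilde\tau^2\le\varrho^2/2,$$
while $a$ changes by at most $C\tilde\tau$. With (4.2) we obtain:

(∗) Starting at the midpoint of the scaled curve, steps $-\tau_k\nabla\varphi$ with $0\le\tau_k\le\bar\tau\le2$ remain in $hE$ for at least $cW_\nu(\epsilon)/\bar\tau$ iterations.

*The system.* Let $x'$ denote the first $m-1$ coordinates of $x$. Given an objective $f\ge\frac34$, define
$$F(x)=\sqrt{2f(x)}\ \frac{(2x',\,1-\|x'\|^2)}{1+\|x'\|^2}.$$
The second factor is a conformal map into the unit sphere. Hence $\frac12\|F\|^2=f$, and the model is
$$\psi(d)=f+g^Td+\frac{(g^Td)^2}{4f}+\frac b2\|d'\|^2,\qquad b=\frac{8f}{(1+\|x'\|^2)^2}.\tag{4.3}$$
Here $b\ge\frac32$ when $\|x'\|\le1$. In each case below the initial level set lies in $[-3,3]^n$, so Assumption 1 holds with $\Lambda$ independent of $\epsilon$.

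(i) Take $f=\varphi$, using the tube with $\nu=n$. The unique minimizer of (4.3) is $d=-\tau g$, where
$$\tau=\big(b+\|g\|^2/(2f)\big)^{-1}\le1 .$$
Its length is $O(\epsilon)$, which is less than $\Delta_0$. The predicted reduction is $\tau\|g\|^2/2$, and the actual reduction is at least $(1-C\theta)\tau\|g\|^2$. For small $\theta$, the unit step is accepted and $\rho_k\ge1$, so the radius never decreases. Now apply (∗).

(ii) Take $\nu=n$, and call an edge horizontal if it is orthogonal to $e_n$. After permuting coordinates, at least half of the edges are horizontal. Raise each horizontal edge $[z_j,z_{j+1}]$ with odd $j$ by $\frac12e_n$, and discard the vertical edges. The resulting segments are at least $\frac12$ apart.

Let $E$ be the union of their closed $\frac18$-neighbourhoods. Near segment $j$, put
$$\phi(y)=-2j-(y-z_j)^T(z_{j+1}-z_j).$$
Lemma 4.2 applies by (4.1). Take $f=\varphi$. On $hE$ we have $\|g\|=4\epsilon$ and $\partial_nf=0$. Thus every feasible $d$ with $d'=-\tau g'$, with $\tau$ as in (i), solves $(S_k)$.

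Start at the beginning of the first segment. Choose $d_n=0$, except on a step that reaches or passes the end of the current segment. On that step, choose $d_n$ to land at the height of the next segment. After every such landing, each horizontal coordinate of $y$ is within $\theta h^{r-2}$ of that of the new segment's starting point. The iterates therefore stay in $hE$, and the steps have length at most $\Delta_0/2$.

A step along a segment lowers $\phi$ by $\tilde\tau$. A step between segments lowers it by at least $1-\theta\ge\tilde\tau$. In both cases $f_k-f(x_k+d_k)\ge\pi_k$, so $\alpha_k=1$ and $\rho_k\ge1$. Each segment takes at least $cN^{r-2}$ steps, and (4.2) gives the result.

(iii) Write $x=(x',z)$ and take $f=\varphi(x')+z^2/2$, using the tube with $\nu=n-1$. Start at its midpoint with $z=0$. Since $M=0$ and $\psi_k(0)-\psi_k(\alpha_kd_k)\le\alpha_k\pi_k$, every iteration has $\rho_k\ge\beta>\eta_1$. Hence $\Delta_k\ge\Delta_0$.

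Suppose $x'\in hE$ and $|z|\le\epsilon$. The optimality conditions for $(S_k)$ are
$$(b+\lambda)d'=-\zeta g',\qquad\lambda d_n=-\zeta z,\qquad\lambda\ge0,\qquad\zeta=1+\frac{g^Td}{2f}\in[\tfrac12,2].$$
Thus $d'=-\tau g'$ with $0<\tau\le2$. If $z\ne0$, then $\lambda>0$, $\|d\|=\Delta_k$ and $zd_n<0$. If $z=0$, the model does not depend on $d_n$, and we choose a solution with $\|d\|=\Delta_k$. In both cases $|d_n|\ge\Delta_0/2$ for small $\epsilon$.

We have
$$f(x+\alpha d)\ge f-\alpha\pi_k+\tfrac12\alpha^2d_n^2-C\alpha^2\epsilon^2,\qquad\pi_k\le|z||d_n|+C\epsilon^2 .$$
Acceptance therefore implies $\alpha_k|d_n|\le2(1-\beta)|z|+C_1\epsilon^2$. Consequently,
$$|z+\alpha_kd_n|\le\max\{|z|,\ (1-\beta)|z|+C_1\epsilon^2\}.$$
By induction, $|z|\le C_1\epsilon^2/\beta\le\epsilon$ and $\alpha_k\le C\epsilon^2$ as long as $x'\in hE$. Apply (∗) with $\bar\tau=C\epsilon^2$. □

In particular, the worst case of Algorithm S is $\Theta(\epsilon^{-p(n,r)})$ when $r\ne n$. For $r=2$, $n\ge4$ and $\beta>\eta_1$, the worst case of Algorithm O with $M=0$ is $\Theta(\epsilon^{-4})$.

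## 5 An Example

We finally show that the cap in (2.1) cannot simply be omitted when $M\ge1$. Use the values
$$\eta_1=0.1,\quad\eta_2=0.75,\quad\gamma_1=0.2,\quad\gamma_2=0.5,\quad\gamma_3=2,\quad\Delta_{\max}=0.96$$
from [1], with $\omega=\frac12$ and $\beta\le\frac12$. Let $\Omega=\mathbf R$ and
$$F(x)=1+\sqrt{\delta^2+x^2},$$
where $\delta>0$ is small. Then $f$ has compact level sets, a Lipschitz gradient and exactly one stationary point.

Put $a_j=\delta^22^{-j}$ and $b_j=0.2+0.1\cdot2^{-j}$. We check that, without the cap,
$$x_{2j}=-b_j,\quad\Delta_{2j}=b_j+a_j,\qquad x_{2j+1}=a_j,\quad\Delta_{2j+1}=2(b_{j+1}+a_j)$$
is an admissible run. Since $F/|F'|>1$ at these points, each $d_k$ has length $\Delta_k$ and points towards zero.

At $x_{2j}$, let $\delta\to0$. Uniformly in $j$, the actual and predicted reductions tend to $b_j+b_j^2/2$, and $\pi_{2j}$ tends to $b_j+b_j^2$. So for small $\delta$ the unit step is accepted with $\rho_{2j}\ge\eta_2$. The next radius is admissible because $\Delta_{2j}<\Delta_{2j+1}\le\min\{2\Delta_{2j},0.96\}$.

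At $x_{2j+1}$, the unit step reaches a point of modulus greater than $0.4>|x_0|$, and it is rejected. The half step reaches $-b_{j+1}$. It is accepted because $M\ge1$ gives
$$R_{2j+1}-f(b_{j+1})\ge f(b_j)-f(b_{j+1})\ge2^{-j}/40,$$
whereas $\pi_{2j+1}\le2\delta\,2^{-j}$. Here $\rho_{2j+1}<0$ and $\Delta_{2j+2}/\Delta_{2j+1}\in[0.2,0.5]$, as required.

Along this run, $|g(x_{2j})|\ge\frac12$ for all $j$. Thus Theorem 4.1 of [1] fails as stated for every $M\ge1$.
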